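# When Rings Outperform Expanders: Learning Curves of Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** How the communication graph affects the test error of decentralized SGD is unsettled: stability bounds rank graphs by spectral gap, while other analyses find the graph irrelevant or disagreement helpful. We determine the dependence for label-noise training with small steps. The return probabilities of the graph define an operator monotone function $\varphi$, and every client descends a Hessian penalty with derivative $\varphi$ along the manifold of interpolators. On vertex-transitive networks this requires no spectral gap. For sparse regression with diagonal linear networks, we prove upper and lower bounds on the test error that match up to constants, for all $\varphi$ simultaneously. With $n$ samples, $p$ features and sparsity $s$, centralized SGD recovers the signal exactly and large rings have relative squared error of order $s\log^3(p/n)/n$. Large expanders and tori of dimension at least two have constant error until $n$ is of order $p$. Test error is therefore not monotone in connectivity.

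## 1 Introduction

In decentralized stochastic gradient descent (DSGD), $m$ clients take gradient steps of size $\eta$ and mix their models through a matrix $W$ (Lian et al., 2017). There are competing accounts of how $W$ affects test error. Stability bounds deteriorate as the spectral gap shrinks, and Zhu et al. (2022) use them to rank the complete graph first, then the exponential graph, the grid and the ring. Other bounds do not depend on the graph, or can favor poorly connected ones (Richards and Rebeschini, 2020; Le Bars et al., 2024). A third account holds that disagreement helps because it penalizes sharpness (Zhu et al., 2023; Wang and Johansson, 2026). These results are upper bounds or describe short stretches of a trajectory. They do not determine the error of the model that a given network learns.

We determine this error in a standard setting for implicit regularization: an overparameterized model trained with label noise. Centralized SGD then moves slowly among interpolators and decreases the trace of the Hessian $H$ (Blanc et al., 2020; Damian et al., 2021; Z. Li et al., 2022). The trace appears because the iterate has equal variance in all curved directions. In a large network, gossip also damps the fluctuations, and this equality fails. The penalty becomes $\operatorname{tr}H^{3/2}$ on rings and $\operatorname{tr}H^2$ on expanders. The first still promotes sparsity, and the second does not.

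Two familiar arguments do not reach this regime. Diffusion limits keep the number of clients fixed, and every fixed connected aperiodic network gives the trace. Reduction to the network average needs mixing, but a ring with $m\asymp\eta^{-2}$ mixes in order $\eta^{-4}$ steps, while its implicit bias acts in order $\eta^{-5/2}$ steps. We use a convex function that neither gossip nor a noiseless gradient step can increase.

**Contributions.**

- *Network profiles.* The limiting penalties are generated by operator monotone functions, and a dense class of these functions occurs (Proposition 1).
- *Tracking without a spectral gap.* All clients follow the gradient flow of the penalty, with error nearly as small as their own fluctuations (Theorem 2).
- *A learning curve for every profile.* The test error in sparse regression is bounded on both sides by the inverse of the profile (Theorem 5).
- *Non-monotonicity.* Rings learn from polylogarithmically many samples in $p$, whereas grids and expanders fail up to linearly many (Corollary 6).

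**Scope and related work.** Clients share the training set and start from a common interpolator. For test error, we fix the data, let $\eta\to0$ with $m$ polynomial in $1/\eta$, and then let the rescaled time grow.

Gu et al. (2023) derive a slow diffusion for Local SGD with a fixed number of workers, including a spectral penalty under label noise. Zhu et al. (2023) express one expected DSGD step through the current disagreement covariance. Wang and Johansson (2026) compute modal variances for a frozen Hessian. A recent preprint (arXiv:2612.37375) treats a signal-plus-noise feature-learning model.

Vogels et al. (2022) and Takezawa et al. (2026) use the whole spectrum of $W$ in optimization rates. For strongly convex objectives, X. Li, Lei and Wu (2026) write a client's variance as a discounted sum of return probabilities and bound nonlinear errors on that scale. We use this device and their torus estimate. Their contraction argument is unavailable along a manifold of minimizers.

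## 2 Problem setting and network profiles

With i.i.d. inputs $Z_{j,t}$, the clients update

$$
\theta_{i,t+1}=\sum_{j=1}^mW_{ij}\{\theta_{j,t}-\eta\nabla f(\theta_{j,t})-\eta\,\xi(\theta_{j,t},Z_{j,t+1})\},\qquad \theta_{i,0}=z_0 .
$$

**Assumption 1 (Minimizers and label noise).** The loss $f$ is smooth. The point $z_0$ lies in a smooth embedded submanifold $\Gamma$ on which $\nabla f=0$, $H=\nabla^2f\succeq0$ and $\ker H(z)=T_z\Gamma$. The noise has mean zero. On compact sets it is bounded and Lipschitz in $\theta$, uniformly in $Z$. For some $\sigma>0$, $\operatorname{Cov}\xi(z,Z)=\sigma^2H(z)$ on $\Gamma$.

This holds for least squares at interpolators whose Jacobian has full row rank, if each step samples one example and adds a random $\pm\sigma$ to its label.

Define the mean and maximal return probabilities, and a variance scale, by

$$
r_k=\frac1m\operatorname{tr}W^{2k+2},\qquad \bar r_k=\max_i(W^{2k+2})_{ii},\qquad v=\eta^2\sum_{0\le k<1/\eta}\bar r_k .
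$$

**Assumption 2 (Networks).** The matrix $W=W_\eta$ is symmetric, nonnegative and doubly stochastic, and $m\le\eta^{-a}$ for a fixed $a\ge1$. One of the following holds.

(i) Every power of $W$ has constant diagonal, as for vertex-transitive weights.

(ii) $\|W-\mathbf 1\mathbf 1^\top/m\|\le1-\eta/a$ and $\sum_{k<1/\eta}\bar r_k\le a\sum_{k<1/\eta}r_k$.

Since $1/m\le\bar r_k\le1$, we have $\eta/m\le v\le2\eta$. The *profile* of the network is

$$
\varphi_\eta(h)=\frac{h\,\mathcal G(h)}{\mathcal G(1)},\qquad \mathcal G(h)=\sum_{k\ge0}(1-\eta h)^{2k}r_k .
$$

It is the relative variance of a client in a direction of curvature $h$.

Let $\mathcal M$ consist of the functions

$$
\varphi(h)=\int_{[0,\infty]}\frac{(1+\kappa)h}{\kappa+h}\,\nu(d\kappa),\qquad \nu\text{ a probability measure},
$$

where the integrand is $1$ at $\kappa=0$ and $h$ at $\kappa=\infty$. By Löwner's theorem, these are the continuous nonnegative operator monotone functions on $[0,\infty)$ with $\varphi(1)=1$ (Bhatia, 1997, Chapter V).

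A lazy torus has self-weight $1/2$ and equal neighbor weights. A lazy expander has $W_{ii}\ge1/2$ and spectral gap bounded below.

**Proposition 1 (Limiting profiles).** *Every sequence with $\eta\to0$ has a subsequence on which $\varphi_\eta\to\varphi\in\mathcal M$ locally uniformly on $(0,\infty)$. Every $\nu$ with compact support in $(0,\infty)$ arises under Assumption 2. For polynomially bounded $m$, the following networks satisfy Assumption 2 and have the stated limits.*

*(a) Exact averaging, $W=\mathbf 1\mathbf 1^\top/m$: $\varphi=1$.*

*(b) Lazy rings with $m\sqrt\eta\to\infty$: $\varphi(h)=\sqrt h$.*

*(c) Lazy expanders and lazy tori of fixed dimension $d\ge2$, with $m\eta\to\infty$: $\varphi(h)=h$.*

*(d) Lazy expanders and lazy tori with $d\ge3$, where $m\eta\to\varrho\in(0,\infty)$ and $\sum_k(r_k-1/m)\to r_*$: $\varphi(h)=\alpha+(1-\alpha)h$ with $\alpha=(1+2r_*\varrho)^{-1}$.*

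Appendix B gives the proof.

## 3 Which penalty a network selects

For a profile $\varphi$, set

$$
\Psi(h)=\int_0^h\varphi,\qquad R_\varphi(z)=\operatorname{tr}\Psi(H(z)).
$$

Let $\Pi$ be the nearest-point projection onto $\Gamma$, and write $\operatorname{grad}$ for the gradient along $\Gamma$. We compare the clients with the deterministic sequence

$$
z_{t+1}=\Pi\{z_t-\gamma\operatorname{grad}R_{\varphi_\eta}(z_t)\},\qquad \gamma=\tfrac12\sigma^2\eta^3\mathcal G(1).
$$

**Theorem 2 (Uniform tracking).** *Under Assumptions 1 and 2, fix a compact $\mathcal K\subset\Gamma$, $\tau>0$ and $\epsilon\in(0,1/4]$. For all sufficiently small $\eta$, and every $T\le\tau/\gamma$ with $z_0,\dots,z_T\in\mathcal K$,*

$$
\mathbb P\Big\{\max_{t\le T}\max_{i\le m}\|\theta_{i,t}-z_t\|>\eta^{-\epsilon}\sqrt v\Big\}\le\eta^a .
$$

*The threshold for $\eta$ depends on the network only through $a$.*

Even for a quadratic loss, the largest client variance is of order $v$. Appendix C proves the theorem.

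**Corollary 3 (Limiting flow).** *Suppose also that $\varphi_\eta\to\varphi$ locally uniformly, and that the solution of $\dot z=-\operatorname{grad}R_\varphi(z)$, $z(0)=z_0$, exists on $[0,\tau]$. Then $\max_{t\le\tau/\gamma}\max_i\|\theta_{i,t}-z(\gamma t)\|\to0$ in probability.*

## 4 When a network learns a sparse model

Let $X\in\mathbb R^{n\times p}$ have independent standard Gaussian entries, and let $y=X\beta^\star$. The vector $\beta^\star$ has $s\ge1$ nonzero entries, with magnitudes in $[1,2]$. We train the diagonal linear network

$$
\beta(\theta)=\tfrac14\{(\theta^+)^2-(\theta^-)^2\},\qquad f(\theta)=\frac1{2n}\|X\beta(\theta)-y\|^2
$$

with label noise, where squares are entrywise. When $X$ has rank $n$, Assumption 1 holds with $\Gamma=\{\theta>0:X\beta(\theta)=y\}$.

**Proposition 4 (The learned predictor).** *Suppose $X$ has rank $n$ and no zero column. For every $\varphi\in\mathcal M$ and $z_0\in\Gamma$, the flow of Corollary 3 exists for all time. As $\tau\to\infty$, $\beta(z(\tau))$ converges to a solution $\widehat\beta$ of*

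$$
\min_{X\beta=y}\ \operatorname{tr}\Psi\big(X\operatorname{diag}(|\beta|)X^\top/n\big).\tag{1}
$$

All clients thus learn $\widehat\beta$, whose training error is zero and whose test error is $\|\widehat\beta-\beta^\star\|^2$. Write

$$
\mathrm{Err}=\frac{\|\widehat\beta-\beta^\star\|}{\sqrt s},\qquad \ell=\log\frac pn,\qquad \chi=\sqrt{\frac{s\ell}n},\qquad \varphi^{-1}(u)=\inf\{h\ge0:\varphi(h)\ge u\}.
$$

**Theorem 5 (Learning curve).** *There are absolute constants $c,C,C_0>0$ with the following property. If $p\ge C_0n$ and $n\ge C_0s\ell$, then with probability at least $1-Ce^{-cn}$, simultaneously for all $\varphi\in\mathcal M$ and all solutions of (1),*

$$
\min\Big\{\frac14,\ \frac\ell\chi\,\varphi^{-1}(c\chi)\Big\}\ \le\ \mathrm{Err}\ \le\ \frac\ell\chi\,\varphi^{-1}(C\chi).
$$

The upper bound compares the penalty spent outside the support with the penalty saved on it. The lower bound uses the dual vector of (1). Appendix D proves both, and the following consequences.

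**Corollary 6 (Topology and sample size).** *For $C_0$ large enough, the following hold on the event of Theorem 5.*

*(i) The networks of Proposition 1(a)–(c) have these errors:*

| Network | Spectral gap | Penalty | Test error |
|---|---|---|---|
| Exact averaging | $1$ | $\operatorname{tr}H$ | $\mathrm{Err}=0$ |
| Lazy expander | $\asymp1$ | $\operatorname{tr}H^2$ | $\mathrm{Err}\ge1/4$ |
| Lazy torus, $d\ge2$ | $\asymp m^{-2/d}$ | $\operatorname{tr}H^2$ | $\mathrm{Err}\ge1/4$ |
| Lazy ring | $\asymp m^{-2}$ | $\operatorname{tr}H^{3/2}$ | $\min\{1,\mathrm{Err}^2\}\asymp\min\{1,s\ell^3/n\}$ |

*(ii) In Proposition 1(d), $\mathrm{Err}=0$ if $n\ge C(1+2r_*\varrho)^2s\ell$, and $\mathrm{Err}\ge1/4$ if $n\le c(1+2r_*\varrho)^2s\ell$.*

*(iii) Fix $\varphi$, keep $p/n$ bounded and let $s/n\to0$. Then $\mathrm{Err}\to0$ if and only if $\varphi(h)/h\to\infty$ as $h\downarrow0$.*

The first row is the known centralized recovery phenomenon (Z. Li et al., 2022). Part (ii) says that the sample size needed on an expander grows quadratically in $m\eta$.

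Since $\varphi(h)/h$ is a normalized Green function, the condition in (iii) is recurrence of the gossip walk on the time scale $1/\eta$. The two-dimensional torus fails it because almost all of its discounted returns occur much earlier.

## 5 Discussion

In this model the graph affects test error only through its profile. The spectral gap cannot replace the profile. A ring and a three-dimensional torus with the same side length $\eta^{-1}$ have gaps of the same order, yet only the ring learns. The ranking suggested by stability bounds is therefore false for the actual error. A sharpness penalty created by disagreement also need not help, since on an expander it carries the clients away from an accurate initial predictor.

We have not quantified how small $\eta$ must be in terms of $n$ and $p$. Client-specific data, noise with tangential components, and irregular graphs that mix more slowly than Assumption 2(ii) allows also remain open.

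## A Roadmap and notation

| Result | Proof | Main tools |
|---|---|---|
| Proposition 1 | B | Spectral decomposition, return estimates |
| Theorem 2, Corollary 3 | C | Convex Lyapunov function, response to one noisy step |
| Proposition 4 | D.1 | Entropic gradient flow |
| Theorem 5, Corollary 6 | D.2–D.3 | Trace inequalities, duality |

Unsubscripted norms are Euclidean or operator norms. For random vectors, $\|\cdot\|_q$ is the $L^q$ norm. Contracting $\nabla^3f$ with a vector $e$ gives the matrix $\nabla^3f[e]$, and contracting it with a matrix $V$ gives the vector $\nabla^3f[V]$. The values of $c$ and $C$ vary from line to line.

## B Network profiles: proof of Proposition 1

For each nonzero eigenvalue $\lambda_l$ of $W$, put $\kappa_l=(1-\lambda_l^2)/(2\eta\lambda_l^2)$. Summing geometric series gives

$$
\mathcal G(h)=\frac1{2\eta m}\sum_l\frac1{\kappa_l+h(1-\eta h/2)} .
$$

Locally uniformly in $h$, $\varphi_\eta$ is therefore $1+O(\eta)$ times the element of $\mathcal M$ whose measure is proportional to $\sum_l\delta_{\kappa_l}/(1+\kappa_l)$. Weak compactness of probability measures on $[0,\infty]$ proves the first claim.

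Now let $\nu$ be supported in a compact interval of $(0,\infty)$. Take $m=\lceil1/\eta\rceil$, and choose $u_1,\dots,u_m$ in that interval with empirical law converging to the normalization of $(1+\kappa)\nu(d\kappa)$. Set

$$
W=I-\eta\Big\{\operatorname{diag}(u)-uu^\top\Big/\sum_ju_j\Big\}.
$$

For small $\eta$ this matrix is symmetric and stochastic. The matrix in braces has one zero eigenvalue, and its other eigenvalues interlace the $u_j$. This gives the required limit and the gap in Assumption 2(ii). The other part of (ii) holds because $r_k\ge c$ for $k<1/\eta$.

Part (a) follows from $r_k=1/m$.

On the ring, $r_k=m^{-1}\sum_{l=0}^{m-1}\cos^{4k+4}(\pi l/m)$. This is within $2/m$ of $\int_0^1\cos^{4k+4}(\pi x)\,dx\sim(2\pi k)^{-1/2}$. Hence

$$
\mathcal G(h)=\frac{1+o(1)}{2\sqrt{\eta h}}+O\Big(\frac1{m\eta}\Big),
$$

which proves (b).

On lazy tori, $0\le r_k-1/m\le C(k+1)^{-d/2}$ (X. Li, Lei and Wu, 2026, Appendix C). On lazy expanders, $0\le\bar r_k-1/m\le(1-c)^{2k+2}$. Together with $r_0\ge1/4$ and $r_k\ge1/m$, the latter verifies Assumption 2(ii). For expanders and for $d\ge3$, these summable bounds give

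$$
\mathcal G(h)=\frac1{m\eta h(2-\eta h)}+\sum_k(r_k-1/m)+o(1),
$$

where the sum is bounded and at least $1/4-1/m$. This proves (d) and these cases of (c).

For $d=2$, the upper estimate gives $\mathcal G(h)-\mathcal G(1)=O(1)$. Also $r_k$ is at least the return probability on $\mathbb Z^2$, so $\mathcal G(1)\to\infty$. This completes (c). ∎

## C Tracking without a spectral gap

### C.1 Scales and a convex Lyapunov function

Constants here may depend on $f,\xi,\mathcal K,a,\tau,\epsilon$ and a moment order, but not on $W$ or $\eta$. Put

$$
L=\log(1/\eta),\qquad\delta=\eta^{-\epsilon}\sqrt v,\qquad\rho=\eta^{-\epsilon/2}\sqrt v .
$$

Since $v\le2\eta$, for small $\eta$ we have $L^3\delta^2\le\rho$, $L\sqrt v\le\rho$ and $L\delta=o(1)$.

At $z\in\mathcal K$, let $P$ project onto $T_z\Gamma$ and let $A=I-\eta H(z)$. Let $\mu>0$ bound the positive eigenvalues of $H$ from below near $\mathcal K$, and put $\lambda=1-\eta\mu$. Then $\|A\|\le1$ and $\|A^k-P\|\le\lambda^k$. Differentiating $t_1^\top Ht_2=0$ for tangent fields shows that $\nabla^3f(z)$ vanishes on triples of tangent vectors.

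Take $K=\lceil C_1L/\eta\rceil$, with the constant $C_1$ so large that

$$
\lambda^{K/3}+\sqrt m\,(1-\eta/a)^{K/3}\le\sqrt v .\tag{2}
$$

The sequence $v_k=\eta^2\bar r_k$ is nonincreasing, so each block of $\lceil1/\eta\rceil$ terms sums to at most $v$. Thus

$$
\sum_k\lambda^kv_k\le Cv,\qquad\sum_{k\le K}v_k\le CLv,\qquad v_K\le\eta v .\tag{3}
$$

The same blocking and Assumption 2 give $\gamma\asymp\eta v$. Differentiating the sum over positive eigenvalues that defines $R_{\varphi_\eta}$ yields

$$
b(z):=-\gamma\operatorname{grad}R_{\varphi_\eta}(z)=-\frac{\sigma^2\eta^3}2\sum_{k\ge0}r_k\,P\nabla^3f(z)[A^{2k}H].\tag{4}
$$

In particular $\|b\|\le C\eta v$ and $z_{t+1}-z_t=b(z_t)+O(\eta^2v^2)$.

Define

$$
F(e,z)=\|\Pi(z+e)-z\|^2+\|z+e-\Pi(z+e)\|^2 .
$$

**Lemma C.1 (Convex Lyapunov function).** *For $e$ in a fixed small ball, $z,z'\in\mathcal K$ and small $\eta$:*

*(a) $F$ is convex in $e$ with bounded Hessian, and $\|e\|^2/2\le F\le2\|e\|^2$;*

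*(b) $|F(e,z')-F(e,z)|\le C\|e\|^2\|z'-z\|$;*

*(c) $F(e-\eta\nabla f(z+e),z)\le F(e,z)$.*

*Proof.* The function is smooth. At $e=0$ its value and its gradient in $e$ vanish, and its Hessian in $e$ is $2P+2(I-P)=2I$. Compactness and Taylor's formula give (a) and (b).

For (c), write $x=z+e$, $y=\Pi(x)$ and $u=x-y$. Then $\nabla f(x)=H(y)u+O(\|u\|^2)$. The vector $H(y)u$ is normal at $y$. Since $\Pi$ is constant on normal fibers, $D\Pi(x)H(y)u=0$. Hence

$$
\langle\nabla_eF,\nabla f(x)\rangle=2\langle y-z,D\Pi(x)\nabla f(x)\rangle+2\langle u,\nabla f(x)\rangle\ge(2\mu-C\|e\|)\|u\|^2 .
$$

The second-order term of the step is $O(\eta^2\|u\|^2)$, which proves (c). ∎

### C.2 The response to one noisy step

Let $(\mathcal Tx)_i=\sum_jW_{ij}\{x_j-\eta\nabla f(x_j)\}$ be the noiseless update. We use $\mathcal T^K$ as a finite-time network version of the limit map of Katzenberger (1991) and Z. Li et al. (2022).

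Given a configuration $x$ and $z\in\mathcal K$, write $\mathsf D$ for any quantity of the form

$$
C\Big(\rho^2+\sum_j\pi_j\|x_j-z\|^2\Big)^{1/2},
$$

where the probability vector $\pi$ does not depend on $x$ or $z$. It may change between occurrences and depend on time and client indices, while $C$ is uniform in these indices. For nonnegative weights $c_l$ independent of $x$ and $z$, Jensen's inequality gives

$$
\sum_lc_l\mathsf D_l\le\Big(\sum_lc_l\Big)\mathsf D,\qquad\sum_lc_l\mathsf D_l^2\le\Big(\sum_lc_l\Big)\mathsf D^2 .
$$

**Lemma C.2 (One-step response).** *Let $x$ be deterministic with $\max_j\|x_j-z\|\le\delta$. Put $\xi_j=\xi(x_j,Z_j)$ and $\Delta=\mathcal T^K(\mathcal Tx-\eta W\xi)-\mathcal T^{K+1}x$. For each $i$ and fixed $q\ge2$,*

$$
\|\mathbb E\Delta_i-b(z)\|\le\eta v\,\mathsf D,\qquad\|\Delta_i\|_q\le\sqrt{\eta v}\,\mathsf D .
$$

*Proof.* Throughout, $\mathsf D\le C\delta$.

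*The noiseless path.* Put $y^k=\mathcal T^{k+1}x$ and $e^k=W^{k+1}(x-z)$, so that $\|e_j^k\|\le\mathsf D$. A gradient step maps $z+e$ to $z+Ae+O(\eta\|e\|^2)$. Induction over $k\le K$ gives

$$
\|y_j^k-z\|\le2\delta,\qquad y_j^k-z=A^{k+1}e_j^k+O(L\delta^2).
$$

Let $E_j^k=\nabla^2f(y_j^k)-H(z)$. Then $E_j^k=\nabla^3f(z)[A^{k+1}e_j^k]+O(L\delta^2)$. Because $\nabla^3f$ vanishes on tangent triples,

$$
\|E_j^k\|\le C(\|e_j^k\|+L\delta^2),\qquad\|PE_j^kP\|\le C(\lambda^k\|e_j^k\|+L\delta^2).\tag{5}
$$

*Propagation.* The Jacobian of $\mathcal T$ at $y^k$ is $J^k=W\operatorname{diag}(A-\eta E_j^k)$. For $k\le k'\le K$, let $\Lambda^{k',k}=J^{k'-1}\cdots J^kW$. Its $(i,j)$ block is a sum over walks of length $k'-k+1$ from $i$ to $j$. Each walk contributes its probability times an ordered product $\prod_{l=k}^{k'-1}(A-\eta E^l_{j_l})$. This product equals

$$
A^{k'-k}-\eta\sum_lA^{k'-1-l}E^l_{j_l}A^{l-k}+O(L^2\delta^2).
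$$

By (5), its distance from $A^{k'-k}$ is at most

$$
C\rho+C\eta\sum_l(\lambda^{k'-1-l}+\lambda^{l-k})\|e^l_{j_l}\|\le\mathsf D,
$$

since the weights have bounded sum. Summing over walks gives

$$
\big\|\Lambda^{k',k}_{ij}-(W^{k'-k+1})_{ij}A^{k'-k}\big\|\le(W^{k'-k+1})_{ij}\,\mathsf D .\tag{6}
$$

*Moments.* Put $d^k=\mathcal T^k(\mathcal Tx-\eta W\xi)-y^k$, so that $\Delta=d^K$. Within distance $O(\delta+\eta)$ of $z$, a gradient step has Lipschitz constant $1+O(\eta\delta+\eta^2)$. By induction, $\|d_j^k\|\le C\eta$ almost surely. Taylor's formula gives $d^{k+1}=J^kd^k-\eta W\zeta^k$, where

$$
\zeta_j^k=\tfrac12\nabla^3f(y_j^k)[d_j^k(d_j^k)^\top]+O(\|d_j^k\|^3).
$$

Thus $d^k=u^k+\tilde u^k+w^k$, with

$$
u_i^k=-\eta\sum_j(W^{k+1})_{ij}A^k\xi(z,Z_j),\qquad \tilde u^k=-\eta\Lambda^{k,0}\xi-u^k,\qquad w^k=-\eta\sum_{l<k}\Lambda^{k,l+1}\zeta^l .
$$

Both $u_i^k$ and $\tilde u_i^k$ are sums of independent centered vectors. Assumption 1 gives $P\xi(z,Z)=0$ almost surely, so the $j$th term of $u_i^k$ is bounded by $C\eta(W^{k+1})_{ij}\lambda^k$. By (6) and the Lipschitz property of $\xi$, the $j$th term of $\tilde u_i^k$ is bounded by $\eta(W^{k+1})_{ij}\mathsf D$. Since $\sum_j(W^{k+1})_{ij}^2\le\bar r_k$, Hoeffding's inequality in each coordinate gives

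$$
\|u_i^k\|_{2q}\le C\lambda^k\sqrt{v_k},\qquad\|\tilde u_i^k\|_{2q}\le\sqrt{v_k}\,\mathsf D .\tag{7}
$$

All three parts of $d^k$ are $O(\eta)$ almost surely. Hence $\|\zeta_j^k\|\le C\|u_j^k+\tilde u_j^k\|^2+C\eta\|w_j^k\|$. With $\bar w=\max_{k\le K,\,i}\|w_i^k\|_q$, we obtain

$$
\bar w\le C\eta\sum_{k<K}v_k(\lambda^k+\delta)^2+C\eta L\bar w .
$$

By (3), $\bar w\le C\eta v$. Together with (2), (3) and (7) at $k=K$, this proves the moment bound.

*The mean.* The matrix $V_j^k=\mathbb E\,u_j^k(u_j^k)^\top$ equals $\sigma^2\eta^2(W^{2k+2})_{jj}A^{2k}H$, and its norm is at most $C\lambda^{2k}v_k$. By Cauchy–Schwarz, (7), the bound on $\bar w$ and $\|y_j^k-z\|\le\mathsf D$,

$$
\big\|\mathbb E\zeta_j^k-\tfrac12\nabla^3f(z)[V_j^k]\big\|\le\lambda^kv_k\mathsf D+C\big(\delta^2v_k+\eta v\sqrt{v_k}+\eta^2v^2+v_k^{3/2}\big).
$$

By (3), the terms in parentheses sum over $k<K$ to at most $Cv(L\delta^2+L\sqrt v)\le Cv\rho$. Since $\mathbb E\Delta=\mathbb Ew^K$, (6) now gives

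$$
\mathbb E\Delta_i=-\frac{\sigma^2\eta^3}2\sum_{k<K}\Big\{\sum_j(W^{K-k})_{ij}(W^{2k+2})_{jj}\Big\}A^{K-k-1}\nabla^3f(z)[A^{2k}H]+O(\eta v\mathsf D).
$$

Terms with $k\ge K/2$ contribute $O(\eta v\lambda^{K/2})$, both here and in (4). For $k<K/2$, we have $\|A^{K-k-1}-P\|\le\lambda^{K/3}$. The expression in braces equals $r_k$ under Assumption 2(i). Under (ii), it is within $\sqrt m(1-\eta/a)^{K/2}\bar r_k$ of $r_k$. Comparison with (4), using (2), finishes the proof. ∎

### C.3 Proof of Theorem 2

Let $\varsigma$ be the first $t\le T$ with $\max_j\|\theta_{j,t}-z_t\|>\delta$, or $\infty$ if there is none. Put $Y_t=\mathcal T^K\theta_t$. On $\{\varsigma\ge t\}$, both $\theta_t$ and $Y_t$ are within $O(\delta+\eta)$ of $z_t$, so Lemma C.1 applies.

For an integer $q\ge2$, let $\Phi=(\rho^2+F)^q$ and

$$
M_t=\max_i\mathbb E[\Phi(Y_{i,t}-z_t,z_t);\varsigma\ge t],\qquad U_t=\max_i\mathbb E[\|\theta_{i,t}-z_t\|^{2q};\varsigma\ge t].
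$$

*One step of $M_t$.* Condition on the past up to time $t$, on the event $\{\varsigma>t\}$. We have $Y_{t+1}=\mathcal TY_t+\Delta$, with $\Delta$ as in Lemma C.2 for $x=\theta_t$ and $z=z_t$. Write $Y_{i,t+1}-z_{t+1}=e+g$, where

$$
e=(\mathcal TY_t)_i-z_t,\qquad g=\Delta_i-(z_{t+1}-z_t).
$$

The lemma gives $\|\mathbb E_tg\|\le\eta v\mathsf D$ and $(\mathbb E_t\|g\|^{2q})^{1/(2q)}\le\sqrt{\eta v}\,\mathsf D$.

By Lemma C.1(a), $\|\nabla_e\Phi\|\le C\Phi^{1-1/(2q)}$, and the Taylor remainder of $\Phi$ at $e$ is at most $C\Phi^{1-1/q}\|g\|^2+C\|g\|^{2q}$. By part (b), changing the base point from $z_t$ to $z_{t+1}$ costs a factor $1+C\eta v$. Young's inequality then yields

$$
\mathbb E_t\Phi(e+g,z_{t+1})\le(1+C\eta v)\Phi(e,z_t)+C\eta v\,\mathsf D^{2q}.
$$

Convexity and part (c) give $\Phi(e,z_t)\le\sum_jW_{ij}\Phi(Y_{j,t}-z_t,z_t)$. The weights in $\mathsf D$ are deterministic, so taking expectations gives

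$$
M_{t+1}\le(1+C\eta v)M_t+C\eta v(U_t+\rho^{2q}).\tag{8}
$$

*From $Y$ to $\theta$.* Let $t\ge1$ and $t'=\max\{t-K,0\}$. Then $\mathcal T^{t-t'}\theta_{t'}=Y_{t'}$; for $t<K$ this holds because $\theta_0$ is a fixed point of $\mathcal T$. Between $t'$ and $t$, the reference sequence moves by at most $CLv\le\rho$.

Linearize the noisy and noiseless recursions at $z_{t'}$. On $\{\varsigma\ge t\}$,

$$
\theta_{i,t}-Y_{i,t'}=-\eta\sum_{k<t-t'}\sum_j(W^{k+1})_{ij}A^k\xi(\theta_{j,t-k-1},Z_{j,t-k})\mathbf 1\{\varsigma\ge t-k\}+O(L\delta^2).
$$

Ordered by time and then by client, the summands are bounded martingale differences. By Azuma's inequality and (3), their sum has $L^{2q}$ norm at most $C\sqrt{Lv}\le C\rho$. Therefore

$$
U_t\le CM_{t'}+C\rho^{2q}.\tag{9}
$$

*Conclusion.* We have $M_0=\rho^{2q}$, $U_0=0$ and $\eta vT\le C$. Apply Gronwall's inequality to the running maximum of $M_t$ in (8)–(9). This gives $U_t\le C\rho^{2q}$ for $t\le T$. Markov's inequality yields

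$$
\mathbb P(\varsigma\le T)\le\sum_{t=1}^Tm\,U_t/\delta^{2q}\le CmT\eta^{q\epsilon}\le C\eta^{q\epsilon-2a-2}.
$$

Choosing $q\epsilon\ge3a+3$ proves the theorem. ∎

**Proof of Corollary 3.** Let $\mathcal K$ be a compact neighborhood in $\Gamma$ of the path $z([0,\tau])$. On $\mathcal K$, $\operatorname{grad}R_{\varphi_\eta}$ converges uniformly to the smooth field $\operatorname{grad}R_\varphi$. Hence $z_{t+1}=z_t-\gamma\operatorname{grad}R_\varphi(z_t)+o(\gamma)$. Gronwall's inequality keeps $z_t$ in $\mathcal K$ and within $o(1)$ of $z(\gamma t)$. Now apply Theorem 2. ∎

## D The learning curve

Every $\varphi\in\mathcal M$ is nonnegative, nondecreasing and concave. Consequently

$$
\varphi(uh)\le\max\{1,u\}\varphi(h),\qquad h\varphi(h)/2\le\Psi(h)\le h\varphi(h).\tag{10}
$$

On positive semidefinite matrices, $\operatorname{tr}\Psi$ is convex and continuously differentiable, with gradient $\varphi(M)$. It also satisfies Rotfel'd's inequality

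$$
\operatorname{tr}\Psi(M_1+M_2)\ge\operatorname{tr}\Psi(M_1)+\operatorname{tr}\Psi(M_2).\tag{11}
$$

Indeed, operator monotonicity gives $\operatorname{tr}\{\varphi(M_1+uM_2)M_2\}\ge\operatorname{tr}\{\varphi(uM_2)M_2\}$, and we integrate over $u\in[0,1]$.

### D.1 Proof of Proposition 4

Put $x=\theta^2/4\in\mathbb R^{2p}$ and $\widetilde X=[X,-X]$. The positive eigenvalues of $H$ are those of $\widetilde X\operatorname{diag}(x)\widetilde X^\top/n$. Thus $R_\varphi$ is a convex function $R(x)$, and it is coercive on the orthant because $\Psi(h)\ge h-1$. In these coordinates the flow is

$$
\dot x_j=-x_j\{\nabla R(x)-\widetilde X^\top\omega\}_j,
$$

where $\omega$ is the least-squares coefficient of $\nabla R(x)$ on $\widetilde X^\top$ with weights $x$.

A weighted least-squares coefficient is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Hence $\|\omega\|\le C(X)\|\nabla R(x)\|$. Since $R$ decreases along the flow, $x$ is bounded, and so is the derivative of each $\log x_j$. The flow therefore stays in a compact subset of $\Gamma$ on every bounded interval.

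Convergence follows from a standard Bregman argument (Alvarez et al., 2004). For a minimizer $x^\circ$ of $R$ on $\{x\ge0:\widetilde Xx=y\}$, let

$$
B=\sum_j\{x_j^\circ\log(x_j^\circ/x_j)-x_j^\circ+x_j\}\ge0 .
$$

Then $\dot B=-\langle x-x^\circ,\nabla R(x)\rangle\le R(x^\circ)-R(x)$. Thus $R(x)\to R(x^\circ)$, and every limit point is a minimizer. Choosing $x^\circ$ to be a limit point gives $B\to0$, so $x\to x^\circ$.

By (11), $R$ is strictly increasing in each coordinate. At a minimizer, at most one coordinate of each pair $(x_j^+,x_j^-)$ is therefore positive. This gives (1). ∎

### D.2 Properties of the design

Let $\mathcal S$ be the support of $\beta^\star$, and let $X_j$ be the $j$th column of $X$.

**Lemma D.1 (Gaussian design).** *For $C_0$ large enough, the following hold with probability at least $1-Ce^{-cn}$.*

*(a) $n/2\le\|X_j\|^2\le2n$ for all $j$, and $\|X_{\mathcal S}\|^2\le4n$.*

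*(b) $\|e\|\le C\sqrt{\ell/n}\,\|e\|_1$ for all $e\in\ker X$.*

*(c) If $\omega\in\mathbb R^n$ and $V\succeq0$ satisfy $|X_j^\top\omega|\le X_j^\top VX_j/n$ for all $j$, then*

$$
\sqrt\ell\,\|\omega\|\le(8\ell\|V\|+200\operatorname{tr}V)/n .
$$

*Proof.* Part (a) is Gaussian concentration, since $s$ and $\log p=\ell+\log n$ are small multiples of $n$. Part (b) is the Kashin–Garnaev–Gluskin estimate for Gaussian kernels (Foucart and Rauhut, 2013, Chapters 9–10).

Part (c) is a weighted variant of the quotient property (ibid., Chapter 11), which we prove. Put $u=\sqrt\ell/2$, and take $C_0$ so large that $u\ge7$. Fix a unit vector $\omega_0$. The number of $j$ with $X_j^\top\omega_0\in[u,2u]$ is binomial, with mean at least

$$
pu\,e^{-2u^2}/\sqrt{2\pi}\ge\sqrt{np}\ge32n .
$$

Outside probability $e^{-4n}$ there are at least $n$ such indices. Let $\mathcal B$ consist of the first $n$.

The components orthogonal to $\omega_0$ are independent of this selection. Hence $\|(I-\omega_0\omega_0^\top)X_{\mathcal B}\|\le5\sqrt n$ outside probability $e^{-4n}$. Take a union bound over a $1/2$-net of the sphere with at most $5^n$ points.

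Given $\omega\ne0$, choose $\omega_0$ in the net within $1/2$ of $\omega/\|\omega\|$. Splitting each column along $\omega_0$ gives

$$
\frac1n\sum_{j\in\mathcal B}X_j^\top\omega\ge\Big(\frac78u-\frac52\Big)\|\omega\|\ge\frac{\sqrt\ell}4\|\omega\|,\qquad \sum_{j\in\mathcal B}X_j^\top VX_j\le2\ell n\|V\|+50n\operatorname{tr}V .
$$

These inequalities prove (c). ∎

### D.3 Proofs of Theorem 5 and Corollary 6

Work on the event of Lemma D.1, which does not involve $\varphi$. Let $e=\widehat\beta-\beta^\star$, and note that $\|e\|/\sqrt{n\ell}=\mathrm{Err}\cdot\chi/\ell$.

Let $M_\star$ and $\widehat M$ be the matrices in (1) at $\beta^\star$ and $\widehat\beta$. Write $\widehat M=M_1+M_2$ for the contributions of $\mathcal S$ and its complement, and put $\bar h=\operatorname{tr}M_2/n$.

Apply, in order, (10) with Jensen's inequality, (11) with optimality of $\widehat\beta$, and convexity:

$$
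\frac n2\bar h\varphi(\bar h)\le\operatorname{tr}\Psi(M_2)\le\operatorname{tr}\Psi(M_\star)-\operatorname{tr}\Psi(M_1)\le\operatorname{tr}\{\varphi(M_\star)(M_\star-M_1)\}.
$$

By Lemma D.1(a), $\|M_\star\|\le8$, so $\|\varphi(M_\star)\|\le8$. The nuclear norm of $M_\star-M_1$ is at most $2\|e_{\mathcal S}\|_1$. Therefore

$$
n\bar h\varphi(\bar h)\le32\sqrt s\,\|e\|.\tag{12}
$$

*Upper bound.* Assume $e\ne0$. Since $Xe=0$, Lemma D.1(a,b) gives

$$
2n\bar h\ge\|e_{\mathcal S^c}\|_1\ge(c\sqrt{n/\ell}-\sqrt s)\|e\| .
$$

For large $C_0$, this implies $\bar h\ge c\|e\|/\sqrt{n\ell}$. Then (12) gives $\varphi(\bar h)\le C\chi$. By (10), $\varphi(\|e\|/\sqrt{n\ell})<C\chi$ after enlarging $C$. This is the upper bound.

*A large dual vector.* Assume now that $\mathrm{Err}<1/4$. The constraints in (1) are linear. The optimality conditions in the variables $x$ of Appendix D.1 therefore supply $\omega\in\mathbb R^n$ with

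$$
|X_j^\top\omega|\le X_j^\top\varphi(\widehat M)X_j/n\quad\text{for all }j,
$$

and equality holds when $\widehat\beta_j\ne0$.

At least $3s/4$ indices of $\mathcal S$ have $|\widehat\beta_j|\ge1/2$. For these indices, $\widehat M\succeq X_jX_j^\top/(2n)$, so operator monotonicity gives $|X_j^\top\omega|\ge\varphi(1/4)/2\ge1/8$. Since $\|X_{\mathcal S}\|\le2\sqrt n$, we obtain $\|\omega\|\ge c\sqrt{s/n}$. Lemma D.1(c) now yields

$$
c\chi\le\frac\ell n\|\varphi(\widehat M)\|+\frac1n\operatorname{tr}\varphi(\widehat M).\tag{13}
$$

*Lower bound.* Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $\widehat M$. By (10), $\varphi(h)^2\le1+2\Psi(h)$. Optimality gives $\operatorname{tr}\Psi(\widehat M)\le s\Psi(8)\le64s$. Hence $\sum_{l\le s}\varphi(h_l)^2\le Cs$, and

$$
\varphi(h_1)\le C\sqrt s,\qquad\sum_{l\le s}\varphi(h_l)\le Cs .
$$

Since $M_1$ has rank at most $s$, Weyl's inequality bounds $h_{l+s}$ by the $l$th largest eigenvalue of $M_2$. Concavity then gives $\sum_{l>s}\varphi(h_l)\le n\varphi(\bar h)$. Thus (13) becomes

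$$
c\chi\le C(\ell\sqrt s+s)/n+\varphi(\bar h)\le C\chi^2+\varphi(\bar h).
$$

Because $\chi\le C_0^{-1/2}$, a large $C_0$ gives $\varphi(\bar h)\ge c\chi$. Substituting in (12) yields $\bar h\le C\|e\|/\sqrt{n\ell}$. By (10), $\varphi(\|e\|/\sqrt{n\ell})\ge c\chi$, which is the lower bound. ∎

**Proof of Corollary 6.** The constants $c,C$ of Theorem 5 remain valid when $C_0$ increases, so we may assume $c\ell\ge1/2$ and $C\chi<1$.

For $u<1$, the profiles $1$, $\sqrt h$ and $h$ have inverses $0$, $u^2$ and $u$. This gives (i).

In (ii), $\varphi^{-1}(u)=(u-\alpha)_+/(1-\alpha)$. The upper bound vanishes when $C\chi\le\alpha$, and the lower bound equals $1/4$ when $c\chi\ge2\alpha$.

For (iii), the ratio $\varphi(h)/h$ is nonincreasing. If it tends to infinity at zero, then $\varphi^{-1}(u)=o(u)$ and the upper bound tends to zero. Otherwise $\varphi^{-1}(u)/u$ is bounded below, and so is $\mathrm{Err}$. ∎
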